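# The Message Passing Complexity of Label Propagation on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation extends known labels to a whole weighted graph by minimizing $\sum_{\{i,j\}}W_{ij}|x_i-x_j|^p$. For $p=1$, Jung proved an error bound of order $1/K$ after $K$ rounds of message passing and gave a slowly converging chain graph. We study the best achievable error for every $p\ge1$ and every graph.

The optimal worst-case error is of order $K^{-p}$ times the total edge weight, independently of the size and degrees of the graph. An explicit primal-dual method attains it. For $p>2$ this beats the rate $K^{-2}$ of accelerated gradient descent.

On any given graph, the optimal error is the $p$-modulus of the chains that join nodes more than $K$ hops apart, up to constants and a factor $O(\log N)$ in $K$, where $N$ is the number of nodes. The logarithm disappears for planar and doubling graphs. One algorithm that does not know the graph matches every algorithm designed for that graph, using a factor $O(\log N)$ more rounds. For $p=2$, a factor $\Omega(\log N/\log\log N)$ is necessary.

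## 1. Introduction

Graph-based semi-supervised learning looks for a graph signal that fits the known labels and varies little along edges. Penalizing squared differences gives ordinary label propagation (LP). Penalizing absolute differences gives sparse label propagation (SLP) [1, 2] and the network Lasso [3]. Powers $p>2$ are used when labels are scarce, since on data of intrinsic dimension $d$ the solution degenerates unless $p>d$ [4, 5]. When these problems are solved by message passing, their cost is the number of rounds.

Jung [1] analysed SLP with the primal-dual method of [6]. His error bound has order $\overline W/K$, where $\overline W$ is the total edge weight. A weighted chain led him to suggest that chains are among the hardest topologies. This leaves two questions. What is the best error on a given graph? Are chains the obstruction for other penalties as well?

For $1\le p\le2$, smoothing and acceleration [7] give the worst-case bound $O(\overline W/K^p)$. For $p>2$, the best size-independent bound we know of is $O(\overline W/K^2)$, from accelerated gradient descent. The fast solvers [8, 9, 10] use global operations. Asynchronous relaxation is studied in [11], with bounds that depend on the graph size. The locality results of [12] assume strong convexity. Our graph-by-graph notion of optimality follows [13].

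### 1.1 Contributions and Outline

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states three results: the optimal worst-case rate, its refinement to every graph, and the price of not knowing the graph. The proofs are in the Appendix.

Several ingredients are borrowed.

- The coupled regularizer adapts Sherman's area convexity [14] (see also [15]), using the hyperbolic entropy of [16].
- The update resembles the scattering step of a wave digital filter [17].
- The $p$-modulus is the classical discrete extremal length [18].
- The random partition and its analysis come from [19, 20]. Using partitions to solve a convex program locally follows [21].

### 1.2 Notation

The graph $\mathcal G=(\mathcal V,\mathcal E,W)$ has $N\ge2$ nodes, weights $W_e>0$ and total weight $\overline W=\sum_eW_e$. Distances count hops, and $\mathcal B(i,t)$ is the ball of radius $t$ around $i$. Edges are oriented arbitrarily. The incidence matrix $D$ is unweighted, so $(Dx)_e=x_i-x_j$ for $e=(i,j)$.

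We fix $p\in[1,\infty)$ and put $\varphi(t)=|t|^p/p$, with $\varphi'(0)=0$. The convex conjugate of $\varphi$ is $\varphi^*$.

## 2. Problem Setting

Node $i$ holds a label $\tilde x_i\in[0,1]$ and a confidence $\kappa_i\in[0,\infty]$. We minimize

$$F(x)=\sum_iL_i(x_i)+\sum_eW_e\,\varphi((Dx)_e),\qquad L_i(t)=\frac{\kappa_i}2(t-\tilde x_i)^2 .\tag{1}$$

Unlabeled nodes have $\kappa_i=0$ and $\tilde x_i=1/2$. The value $\kappa_i=\infty$ imposes the hard constraint $x_i=\tilde x_i$.

With hard labels, $p=1$ is SLP and $p=2$ is LP. With finite $\kappa_i$, $p=1$ is the network Lasso. Clipping to $[0,1]$ does not increase $F$, so there is a minimizer $x^*\in[0,1]^{\mathcal V}$. We write $\operatorname{err}(x)=F(x)-F(x^*)$.

We distinguish two kinds of $K$-round algorithm.

- In a *tailored* algorithm, the output of node $i$ is any function of the whole weighted graph and of the data $(\kappa_j,\tilde x_j)$ for $j\in\mathcal B(i,K)$.
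- In an *oblivious* algorithm, a node initially knows only $N$, an arbitrary unique identifier, its own data and its incident edges. It then exchanges messages with its neighbours $K$ times.

Let $R_K(\mathcal G)$ be the infimum, over tailored algorithms, of the largest error over all sampling sets, confidences and labels. No $K$-round message passing method has a smaller worst-case error on $\mathcal G$, whatever its message size. Randomization does not help, because replacing the output by its mean does not increase the expected error.

We compare $R_K(\mathcal G)$ with a geometric quantity. Call edge lengths $\ell\ge0$ *$K$-admissible* if every path whose endpoints are more than $K$ hops apart has $\ell$-length at least $1$. The $p$-modulus of these paths is

$$M_K(\mathcal G)=\min\Big\{\sum_eW_e\ell_e^p:\ \ell\text{ is }K\text{-admissible}\Big\}.\tag{2}$$

For $p=1$, linear programming duality shows that $M_K$ is the largest fractional packing of such paths under the capacities $W$. Constant lengths give $M_K\le\overline W/(K+1)^p$.

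## 3. Label Propagation with Adaptive Step Sizes

The analysis of SLP pays for the squared distance to a dual vector. For $p>2$, the objective controls only the power $p/(p-1)<2$ of that distance. We therefore use a regularizer that grows almost linearly in the dual variable. In exchange, a node's step size shrinks when the dual variables on its edges move far.

The algorithm runs in epochs. An epoch starts from a signal $x^\circ\in[0,1]^{\mathcal V}$ that respects the hard labels, and from a scale $\eta\in(0,1]$. Put $a^\circ=Dx^\circ$, $y_e^\circ=\varphi'(a^\circ_e)$ and

$$\tau_e=\begin{cases}\eta^{p-1},&p\le2,\\ \eta\max\{\eta,|a_e^\circ|\}^{p-2},&p>2.\end{cases}$$

Write primal variables as $x^\circ+u$ and dual variables as $y^\circ+g$. Here $g_e\in J_e=[-1-y_e^\circ,\,1-y_e^\circ]$ and $u_i\in I_i=[-x_i^\circ,\,1-x_i^\circ]$. At a hard label we take $I_i=\{0\}$ and $L_i=0$ instead. Define the convex functions

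$$f_i(u)=L_i(x_i^\circ+u)+u\sum_eW_eD_{ei}y_e^\circ,\qquad f_e(g)=\varphi^*(y_e^\circ+g)-a_e^\circ(y_e^\circ+g),$$

and the Lagrangian

$$\mathcal L(u,g)=\sum_if_i(u_i)+\sum_eW_e\big[g_e(Du)_e-f_e(g_e)\big].$$

Then $F(x^\circ+u)=\max_g\mathcal L(u,g)$, and the maximum is attained at $g_e=\varphi'((Dx^\circ+Du)_e)-y^\circ_e$.

For scalars $u,g$ and a node $i\in e$, set

$$\rho_e(g)=\sqrt{g^2+\tau_e^2},\qquad H_e(g)=\int_0^g\operatorname{arsinh}(t/\tau_e)\,dt,$$

$$r_e(u,g)=\tfrac12\rho_e(g)u^2+4H_e(g),\qquad h^\pm_{ie}(u,g)=\tfrac12\big(r_e(u,g)\pm D_{ei}\,ug\big).$$

Both functions $h^\pm_{ie}$ are convex on $[-1,1]\times\mathbb R$. Indeed, the Hessian of $2h^\pm_{ie}$ has diagonal entries $\rho_e$ and at least $4/\rho_e$, while its off-diagonal entry $u\rho_e'\pm1$ has modulus at most $2$.

Each incident pair $(i,e)$ carries a state $z_{ie}\in[-1,1]\times J_e$, which is updated in two steps.

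**Node step.** Node $i$ finds points $z'_{ie}=(u'_i,g'_{ie})\in I_i\times J_e$ with a common first coordinate, such that for all $u\in I_i$ and $g_e\in J_e$,

$$\sum_{e\ni i}W_e\big\langle\nabla h^+_{ie}(z'_{ie})-\nabla h^-_{ie}(z_{ie})-(0,D_{ei}u_i'),\ (u,g_e)-z'_{ie}\big\rangle+f_i'(u_i')(u-u_i')\ge0.\tag{3}$$

**Edge step.** Edge $e$ finds points $z''_{ie}=(u''_{ie},g''_e)\in[-1,1]\times J_e$ with a common second coordinate, such that for all $u_i\in[-1,1]$ and $g\in J_e$,

$$\sum_{i\in e}\big\langle\nabla h^-_{ie}(z''_{ie})-\nabla h^+_{ie}(z'_{ie})+(D_{ei}g_e'',0),\ (u_i,g)-z''_{ie}\big\rangle+f_e'(g_e'')(g-g_e'')\ge0.\tag{4}$$

These local problems replace the two resolvents of SLP. They are variational inequalities for continuous maps on compact convex sets, so Brouwer's theorem provides solutions. We assume that they are solved exactly, with a fixed rule for choosing among solutions.

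> **Algorithm 1.** Initialize $x^\circ=\tilde x$ and $\eta=1$. Repeat the following epoch.
>
> 1. Neighbours exchange their values of $x^\circ$. Set every $z_{ie}=0$.
> 2. Repeat $Q=\lceil1500p^4/\eta\rceil$ times:
>    - Each node $i$ solves (3) and sends $z'_{ie}$ along each edge $e\ni i$.
>    - Both ends of each edge solve (4) and set $z_{ie}=z''_{ie}$.
> 3. Add to $x_i^\circ$ the average of the $Q$ values of $u_i'$. Multiply $\eta$ by $2^{-1/p}$.
>
> **Output:** the signal $x^\circ$ after the last completed epoch.

The algorithm is oblivious and uses neither $N$ nor identifiers. An epoch takes $Q+1$ rounds, and a message consists of at most two numbers.

## 4. Complexity of Label Propagation

Let $c_p=\lceil4400p^5\rceil$. We have not optimized this constant.

**Theorem 1.** *For every $p\ge1$, every weighted graph and all labels, the output $\hat x$ of Algorithm 1 after $K$ rounds satisfies*

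$$\operatorname{err}(\hat x)\le\overline W\Big(\frac{c_p}{K+1}\Big)^p .$$

*Proof.* See the Appendix.

To see that this rate is optimal, let $S_0,S_1$ be node sets more than $K$ hops apart. Define

$$\operatorname{cap}(S_0,S_1)=\min\Big\{\sum_eW_e|(Dv)_e|^p:\ v=0\text{ on }S_0,\ v=1\text{ on }S_1\Big\}.$$

Put hard labels on $S_0$ only, either all $0$ or all $1$. The optimal value is $0$ in both cases. The two outputs $x^0,x^1$ of any $K$-round algorithm agree on $S_1$. So $v=1-x^1+x^0$ is feasible above, and Minkowski's inequality gives

$$R_K(\mathcal G)\ge\frac{\operatorname{cap}(S_0,S_1)}{p\,2^p}.\tag{5}$$

For the ends of a unit-weight chain with $K+1$ edges, the capacity is $\overline W/(K+1)^p$. Thus, for fixed $p$, reaching error $\varepsilon\overline W$ takes $\Theta(\varepsilon^{-1/p})$ rounds in the worst case.

For $p>2$, this rate relies on the label structure of (1). It fails if linear node terms are allowed. On the same chain, choose linear terms that make $z_i=\frac12+\frac14(-1)^i$ stationary, and label node $0$ by $z_0\pm\frac18$. The solutions are $z\pm\frac18$, and the far end is off by at least $\frac18$ in one case. All slopes of $z$ have modulus $\frac12$, so (9) below gives error $\Omega_p(1/K)=\Omega_p(\overline W/K^2)$.

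We now turn to individual graphs.

**Theorem 2.** *Let $p\ge1$, $K\ge0$ and $K'=4(K+1)\lceil\log_2N\rceil$.*

*(a) Every weighted graph satisfies*

$$\frac{M_{K'}(\mathcal G)}{p\,4^p}\ \le\ R_K(\mathcal G)\ \le\ c_p^p\,M_K(\mathcal G).\tag{6}$$

*(b) For graphs that exclude a fixed minor, (6) holds with $K'=O(K+1)$. If $|\mathcal B(i,3t)|\le\gamma|\mathcal B(i,t)|$ for all $i$ and $t$, it holds with $K'=4(K+1)$ and with $(2\gamma)^p$ in place of $4^p$.*

*(c) For every $\varepsilon>0$, a deterministic oblivious algorithm has error at most $R_K(\mathcal G)+\varepsilon\overline W$ on every $\mathcal G$. It uses $O(p^5(K+1)\log N)$ rounds, independently of $\varepsilon$.*

*(d) Fix the topology. If $K$-round algorithms can guarantee error $\sum_eW_e\ell_e^p$ for all weights and labels, then $3\ell$ is $K$-admissible. Conversely, if $\ell$ is $K$-admissible, they can guarantee $c_p^p\sum_eW_e(\ell_e+\varepsilon)^p$ for every $\varepsilon>0$.*

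*Proof.* See the Appendix.

The algorithms in Theorem 2 collect neighbourhoods, so their messages can be long. Part (d) loses no logarithm. Up to constants, it describes all valid error bounds that are linear in the weights, as the bound in [1] is.

Two examples illustrate (6).

- Take the chain of [1], with $W_{i,i+1}=1/i$, and let $1\le K\le N/100$. Giving length $0$ to the first $\lfloor K/2\rfloor$ edges and $2/K$ to the others bounds the modulus from above. Summing the capacities of disjoint segments bounds it from below. Part (b) yields $R_K=\Theta_p(K^{-p}\log(N/K))$.
- On a complete binary tree with unit weights, give length $1$ to the edges whose upper end has height above $K/2$. This gives $R_K=O_p(N2^{-K/2})$, far below the worst-case bound.

On general graphs, the logarithm in parts (a) and (c) is nearly best possible.

**Theorem 3.** *Let $p=2$. For every large $K$ there is a weighted graph with $N=K^{O(K)}$ nodes such that*

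$$R_1(\mathcal G)=O(\overline W/K^3)\qquad\text{and}\qquad M_K(\mathcal G)=\Omega(\overline W/K^2).$$

*On this graph, every oblivious $K$-round algorithm has error $\Omega(\overline W/K^2)$ for some labels and identifiers.*

*Proof.* See the Appendix.

Here $K=\Omega(\log N/\log\log N)$. So $\log N$ cannot be replaced by $o(\log N/\log\log N)$ in either part.

## 5. Conclusions

For every power $p$, chains have the slowest possible rate, $K^{-p}$. On a given graph, the optimal error is governed by the modulus of its long chains, up to a logarithmic factor in the number of rounds. We have not determined the best dependence on $p$, the complexity for a fixed sampling set, or the graph-by-graph complexity with short messages.

## Appendix

### Proof of Theorem 1

Consider one epoch, with input $x^\circ$ and output $\bar x$. Put

$$u=x^*-x^\circ,\qquad a^*=Dx^*,\qquad \bar a=D\bar x,\qquad g_e=\varphi'(\bar a_e)-\varphi'(a_e^\circ).$$

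For $e=(i,j)$ let $U_e=(u_i^2+u_j^2)/2\le1$.

**Step 1: telescoping.** Let $w_{ie}=(u_i,g_e)$ and

$$t^\pm_{ie}(z)=h_{ie}^\pm(z)+\langle\nabla h_{ie}^\pm(z),\,w_{ie}-z\rangle .$$

We drop the indices on $t$, $h$, $z$ and $w$. Convexity of $h^-$ and the identity $h^+(z')-h^-(z')=D_{ei}u_i'g'_{ie}$ give

$$t^+(z')-t^-(z)\ge D_{ei}u_i'g'_{ie}+\langle\nabla h^+(z')-\nabla h^-(z),\,w-z'\rangle .$$

Combining this with (3) and the convexity of $f_i$,

$$\sum_{e\ni i}W_e\big[t^+(z')-t^-(z)\big]\ge u_i'\sum_{e\ni i}W_eD_{ei}g_e+f_i(u_i')-f_i(u_i).$$

In the same way, (4) and the convexity of $h^+$ and $f_e$ give

$$\sum_{i\in e}\big[t^-(z'')-t^+(z')\big]\ge-g_e''(Du)_e+f_e(g_e'')-f_e(g_e).$$

Sum the first inequality over nodes, and the second over edges with weights $W_e$. In each pass, $\sum_e\sum_{i\in e}W_e\,t^-(z)$ therefore grows by at least

$$\mathcal L(u',g)-\mathcal L(u,g'')\ge\mathcal L(u',g)-F(x^*).$$

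By convexity, the average of $\mathcal L(u',g)$ over the $Q$ passes is at least $\mathcal L(\bar x-x^\circ,g)=F(\bar x)$.

The functions $h^\pm$ and their gradients vanish at $0$. Hence $t^-(0)=0$ and $h^+\ge0$, so $t^-(z)\le h^-(w)\le r_e(w)$. Also $\rho_e-\tau_e\le H_e$, because $t/\rho_e(t)\le\operatorname{arsinh}(t/\tau_e)$ for $t\ge0$. We conclude that

$$Q\operatorname{err}(\bar x)\le\sum_eW_e\big[\tau_eU_e+9H_e(g_e)\big].\tag{7}$$

The next steps show that the right side is at most

$$\frac{300p^4}{\eta}\big(\overline W\eta^p+\operatorname{err}(x^\circ)+\operatorname{err}(\bar x)\big).\tag{8}$$

By optimality of $x^*$, there are $y_e^*\in\partial\varphi(a_e^*)$ with

$$\kappa_i(x_i^*-\tilde x_i)+\sum_eW_eD_{ei}y_e^*=0\qquad\text{whenever }\kappa_i<\infty.$$

Put $\beta_e(a)=\varphi(a)-\varphi(a_e^*)-y_e^*(a-a_e^*)\ge0$. Every $x$ that respects the hard labels then satisfies

$$\operatorname{err}(x)=\sum_{\kappa_i<\infty}\frac{\kappa_i}2(x_i-x_i^*)^2+\sum_eW_e\beta_e((Dx)_e).$$

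**Step 2: the case $p\le2$.** Here $\varphi(a+s)\le\varphi(a)+\varphi'(a)s+2|s|^p$. Let $\xi=|\varphi'(a)-y_e^*|$. Since $\beta_e\ge0$, it follows that $\beta_e(a)\ge\xi s-2s^p$ for all $s\ge0$.

If $\xi\ge4\tau_e$, take $s=\eta\xi/(4\tau_e)\ge\eta$. Then $s^p\le\eta^{p-2}s^2$, which gives $\beta_e(a)\ge\eta\xi^2/(8\tau_e)$. So in all cases

$$\xi^2/\tau_e\le16\tau_e+8\beta_e(a)/\eta .$$

Applying this at $\bar a_e$ and $a_e^\circ$,

$$H_e(g_e)\le\frac{g_e^2}{2\tau_e}\le32\eta^{p-1}+\frac8\eta\big(\beta_e(\bar a_e)+\beta_e(a_e^\circ)\big).$$

This proves (8) for $p\le2$.

**Step 3: the dual term for $p>2$.** Let $V(t)=\operatorname{sign}(t)|t|^{p/2}$. For reals $a,b$ put $m=\max\{|a|,|b|\}$ and $\delta(a,b)=m^{p-2}(a-b)^2$. We use the standard inequalities

$$\tfrac14\delta(a,b)\le(V(a)-V(b))^2\le2p\big[\varphi(a)-\varphi(b)-\varphi'(b)(a-b)\big].\tag{9}$$

The first holds because $|V(a)-V(b)|\ge m^{p/2-1}|a-b|/2$. For $a,b\ge0$, the second follows from the weighted AM–GM inequality $ab^{p-1}\le(1-\frac2p)b^p+\frac2p(ab)^{p/2}$. For opposite signs, the bracket is at least $(|a|^p+|b|^p)/p$, which suffices.

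Now take $a=\bar a_e$, $b=a_e^\circ$ and $\sigma=\max\{\eta,|b|\}$. Note that $|g_e|\le(p-1)m^{p-2}|a-b|$. We claim that $H_e(g_e)\le2p^3\delta(a,b)/\eta$.

- Suppose $m\le(1+1/p)\sigma$. Then $m^{p-2}\le3\sigma^{p-2}$, and the claim follows from $H_e(g_e)\le g_e^2/(2\tau_e)$.
- Otherwise $m=|a|>\eta$ and $m\le(p+1)|a-b|$. Since $|g_e|/\tau_e\le2(m/\eta)^{p-1}$,
$$\operatorname{arsinh}\frac{|g_e|}{\tau_e}\le\ln5+(p-1)\ln\frac m\eta\le\frac{pm}\eta\le\frac{p(p+1)|a-b|}\eta .$$
The claim follows from $H_e(g_e)\le|g_e|\operatorname{arsinh}(|g_e|/\tau_e)$.

By (9) and the triangle inequality through $V(a_e^*)$, we have $\delta(\bar a_e,a_e^\circ)\le16p\,(\beta_e(\bar a_e)+\beta_e(a_e^\circ))$. Hence

$$\sum_eW_eH_e(g_e)\le\frac{32p^4}\eta\big(\operatorname{err}(\bar x)+\operatorname{err}(x^\circ)\big).\tag{10}$$

**Step 4: the primal term for $p>2$.** The parameter $\tau_e$ is large on steep edges. A Caccioppoli-type argument shows that $x^\circ$ is already accurate there.

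Let $v_i=(x_i^*-\frac12)u_i^2$, which vanishes at hard labels. For $e=(i,j)$,

$$(Dv)_e=a_e^*U_e+\tfrac12(x_i^*+x_j^*-1)(u_i+u_j)(Du)_e .$$

The last term has modulus at most $\sqrt{U_e}\,|(Du)_e|$. Multiply the optimality condition at $i$ by $v_i$ and sum. Using $|x_i^*-\tilde x_i|\le1$, we get

$$\sum_eW_e|a_e^*|^pU_e\le\sum_eW_e|a_e^*|^{p-1}\sqrt{U_e}\,|(Du)_e|+\frac12\sum_{\kappa_i<\infty}\kappa_iu_i^2 .$$

Young's inequality, the identity $Du=a^*-a^\circ$ and (9) now give

$$\sum_eW_e|a_e^*|^pU_e\le\sum_eW_e\delta(a_e^\circ,a_e^*)+\sum_{\kappa_i<\infty}\kappa_iu_i^2\le8p\operatorname{err}(x^\circ).$$

By (9) again, $|a_e^\circ|^p\le2|a_e^*|^p+4p\beta_e(a_e^\circ)$. Moreover $\tau_e\le\eta^{p-1}+|a_e^\circ|^p/\eta$. Therefore

$$\sum_eW_e\tau_eU_e\le\overline W\eta^{p-1}+\frac{20p}\eta\operatorname{err}(x^\circ).$$

Together with (10), this proves (8) for $p>2$.

**Step 5: counting rounds.** Suppose that $\operatorname{err}(x^\circ)\le\overline W\eta^p$. This holds initially, since $F(\tilde x)\le\overline W$. From (7), (8) and $Q\eta\ge1500p^4$,

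$$5\operatorname{err}(\bar x)\le2\overline W\eta^p+\operatorname{err}(\bar x).$$

So $\operatorname{err}(\bar x)\le\overline W\eta^p/2$, and the error after $k$ epochs is at most $2^{-k}\overline W$.

The first $k$ epochs take at most $1502p^4\sum_{j<k}2^{j/p}\le2200p^52^{k/p}$ rounds. If exactly $k$ epochs finish within $K$ rounds, then $K+1\le2200p^52^{(k+1)/p}\le c_p2^{k/p}$. The theorem follows. ∎

### Proof of Theorem 2

**Upper bound in (6).** Let $\ell$ be $K$-admissible and let $L$ be a positive integer. Replace each edge $e$ by a chain of $n_e=\lfloor L\ell_e\rfloor+1$ edges, each of weight $W_en_e^{p-1}$. The new nodes are unlabeled.

By convexity, the chain costs at least $W_e\varphi((Dx)_e)$, with equality for linear interpolation. Thus the optimal value is unchanged, and restricting a signal to $\mathcal V$ does not increase its error.

Run Algorithm 1 for $L-1$ rounds on the subdivided graph. Original nodes more than $K$ hops apart are now at least $L$ hops apart. Hence node $i$ can compute its output from the data in $\mathcal B(i,K)$. The new total weight is $\sum_eW_en_e^p$, so Theorem 1 bounds the error by

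$$c_p^p\sum_eW_e(\ell_e+1/L)^p.\tag{11}$$

This proves the converse in (d). Letting $L\to\infty$ gives the upper bound in (6).

**Lower bound in (6).** Let $t=K+1$ and $J=\lceil\log_2N\rceil$. Choose a radius $\varrho$ uniformly from $\{t,3t,\dots,(2J-1)t\}$, and order the nodes uniformly at random. Assign each node $j$ to the first node of $\mathcal B(j,\varrho)$. This partitions $\mathcal V$ into clusters of diameter at most $K'$.

The ball $\mathcal B(i,t)$ lies in one cluster whenever the first node of $\mathcal B(i,\varrho+t)$ belongs to $\mathcal B(i,\varrho-t)$. By AM–GM, the latter event has probability

$$\frac1J\sum_{k=1}^J\frac{|\mathcal B(i,(2k-2)t)|}{|\mathcal B(i,2kt)|}\ge N^{-1/J}\ge\frac12 .$$

Let $S_0$ consist of the nodes with a neighbour in another cluster. Let $S_1$ consist of the nodes more than $K$ hops from $S_0$. Among the minimizers defining $\operatorname{cap}(S_0,S_1)$, let $v$ have the least Euclidean norm. Put

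$$\ell_e=2\,\mathbb E|(Dv)_e| .\tag{12}$$

Consider a path from $i$ to a node more than $K'$ hops away. It leaves the cluster of $i$, so it meets $S_0$. With probability at least $1/2$ we have $i\in S_1$, and then $v$ changes by $1$ along the path. Hence $\ell$ is $K'$-admissible. Jensen's inequality and (5) give

$$\sum_eW_e\ell_e^p\le2^p\,\mathbb E\operatorname{cap}(S_0,S_1)\le p\,4^pR_K(\mathcal G).\tag{13}$$

**Part (b).** Under the growth condition, fix $\varrho=2t$. Clusters then have diameter at most $4t$, and the probability above is at least $1/\gamma$. Replace $2$ by $\gamma$ in (12).

A graph that excludes a fixed minor has a random partition into sets of diameter $O(t)$, in which each ball of radius $t$ lies in one part with probability at least $1/2$ [22]. Use that partition in the same argument.

**Part (c).** An edge between two clusters has both ends in $S_0$. So $v$ is determined separately within each cluster. The cluster of a node depends only on $\varrho$ and on the relative order of the nodes within distance $3\varrho$. Consequently, the expectation (12) can be evaluated exactly from the weighted graph within $O(K')$ hops of $e$.

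Let $s=16c_p$. A path whose endpoints are at least $s(K'+1)$ hops apart splits into $s$ pieces, each with endpoints more than $K'$ hops apart. So $\ell/s$ is $K''$-admissible for $K''=s(K'+1)-1$.

Each node collects its neighbourhood of radius $O(sK')$, computes the lengths it needs, and simulates the subdivided algorithm for $\ell/s$. By (11), (13) and $p\,4^p\le8^p$, the error is at most

$$(2c_p)^p\big[(8/s)^pR_K(\mathcal G)+\overline W/L^p\big]=R_K(\mathcal G)+(2c_p/L)^p\,\overline W .$$

Choose $L\ge2c_p\varepsilon^{-1/p}$. This choice affects only the local computation.

**Part (d).** Increasing $\ell$ slightly and taking a limit, we may assume $\ell>0$. Take a simple path whose endpoints are more than $K$ hops apart, and let $\Lambda$ be its $\ell$-length. Set $W_e=\ell_e^{1-p}$ on the path, and let all other weights tend to $0$.

The guaranteed error tends to $\Lambda$. By Hölder's inequality, the capacity between the endpoints is at least $\Lambda^{1-p}$. So (5) gives $\Lambda\ge1/(2p^{1/p})\ge1/3$. ∎

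### Proof of Theorem 3

**The graph.** Take $q=4K+8$ classes of $n$ nodes each, and arrange the classes in two disjoint cycles of length $2K+4$. Write $\alpha+1$ for the successor of class $\alpha$. Let $d=K^{16}$ and $\lambda=K^{-7}$.

- Join each class to its successor by $d$ independent uniform permutations. These *heavy* edges have weight $1$.
- Join every ordered pair of classes, including equal ones, by $d$ further independent uniform permutations. These *light* edges have equal weights that sum to $1$.

Loops can be dropped and parallel edges merged without changing $F$. We have $\overline W=dN+O(1)$.

For $n=K^{CK}$ with a large constant $C$, some outcome has both of the following properties.

1. Each of the averages of $d$ permutation matrices is within $\lambda$, in spectral norm, of the matrix with all entries $1/n$.
2. In every class, at least $3/4$ of the nodes are *tree-like*: their ball of radius $K+1$ induces a tree.

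By the matrix Hoeffding inequality [23], a given average violates property 1 with probability at most $2n\exp(-d\lambda^2/8)$. The degrees are $K^{O(1)}$, so exploring a given ball closes a cycle with probability at most $K^{O(K)}/n$. Markov's inequality and a union bound finish the existence proof.

**The modulus is large.** Start at a uniform node and take $K+1$ random heavy steps, always to the successor class. Each step uses a uniformly distributed heavy edge. With probability at least $3/4$, the endpoints are $K+1$ hops apart.

Hence any $K$-admissible $\ell$ has average at least $3/(4(K+1))$ on the heavy edges. By Cauchy–Schwarz, $M_K=\Omega(\overline W/K^2)$.

**One tailored round suffices.** Ignoring the light edges changes $F$ by at most $1$ on $[0,1]^{\mathcal V}$. The heavy edges contribute $d\langle x,(I-A)x\rangle$, where $A$ is their normalized adjacency matrix. Let $\bar A$ average over the two adjacent classes, and let $\bar F$ be the objective with $\bar A$ in place of $A$. Property 1 gives $|F-\bar F|\le\lambda dN+1$ on $[0,1]^{\mathcal V}$.

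Put $\theta_i=\kappa_i/(\kappa_i+2d)$, with $\theta_i=1$ at hard labels. For $c\in[0,1]^{\mathcal V}$ and $x_i=\theta_i\tilde x_i+(1-\theta_i)c_i$, direct substitution gives

$$\bar F(x)=d\sum_i\big[\theta_i\tilde x_i^2+(1-\theta_i)c_i^2\big]-d\langle x,\bar Ax\rangle .$$

This expression is $4d$-Lipschitz in $c$ for the $\ell_1$ norm. By stationarity, $\bar F$ has a minimizer of this form with $c=\bar Ax$, which is constant on classes.

Let $\vartheta_\alpha$ and $s_\alpha$ be the class means of $\theta_i$ and $\theta_i\tilde x_i$. For class-constant $c$ we have $\bar F=\text{const}+dn\,f(c)$, where

$$f(c)=\sum_\alpha\big[(1-\vartheta_\alpha)c_\alpha^2-m_\alpha m_{\alpha+1}\big],\qquad m_\alpha=s_\alpha+(1-\vartheta_\alpha)c_\alpha .$$

For all $(\vartheta,s)\in[0,1]^{2q}$, the function $f$ is convex. On $[0,1]^q$, its gradient is $O(1)$-Lipschitz in $(\vartheta,s)$ for the Euclidean norm. Let $\mu=K^{-3}$. The minimizer of $f(c)+\mu\|c\|_2^2$ over $[0,1]^q$ is therefore $O(1/\mu)$-Lipschitz in $(\vartheta,s)$. Using it instead of the exact minimizer costs at most $\mu dN$.

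In one round, each node estimates all $2q$ class means by averaging over its light neighbours. It computes the regularized minimizer for these estimates and takes $c_i$ to be the entry for its own class. By property 1, the Euclidean estimation error is at most $\sqrt{2q}\,\lambda$ on average over the nodes. Hence

$$R_1(\mathcal G)=O\big(dN(\lambda+\mu+\sqrt q\,\lambda/\mu)+1\big)=O(\overline W/K^3).$$

**Oblivious algorithms fail.** Give hard label $0$ to one class of the first cycle and hard label $1$ to one class of the second. The optimal value is at most $1$. Let $\alpha_0,\alpha_1$ be the classes opposite to the labeled ones.

Run colour refinement, taking labels and weights into account. Every node has the same number of light neighbours in every class, so light edges never distinguish two nodes. By induction, corresponding classes of the two cycles have the same colour after $t$ steps if their distance along the cycle from the labeled class exceeds $t$.

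In particular, $\alpha_0$ and $\alpha_1$ have the same colour after $K+1$ steps. Nodes with equal colours after $t$ steps have isomorphic balls of radius $t$ in the universal cover [24]. So all tree-like nodes of these two classes have isomorphic labeled balls of radius $K+1$.

Assign identifiers at random, and clip the outputs to $[0,1]$. These tree-like nodes then have the same expected output. By property 2, the expected class means at $\alpha_0$ and $\alpha_1$ differ by at most $1/2$.

On one of the cycles, the expected class mean therefore changes by at least $1/4$ over $K+2$ consecutive links. By Jensen's inequality, the expected objective is at least

$$\frac{dn}2\cdot\frac1{16(K+2)}=\Omega(\overline W/K^2).$$

Some assignment of identifiers attains this bound. ∎
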